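\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fh}{\widehat F}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The Capacity of General Multi-User Distributed Computing for Polynomial Targets\\[0.4em]
\large Large-System Limits over All Topologies with Smooth Nonlinear Encoders and Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In general multi-user distributed computing (GMUDC), each of $N$ servers evaluates $\Gamma$ of $L$ real subfunctions and sends $T$ real symbols to $\Delta$ of $K$ users. Every user wants its own nonlinear function of all $L$ values. We determine how many users can be served when the topology is free and the encoders and decoders are arbitrary smooth maps. For exact recovery of generic polynomials of fixed degree $p\ge2$ on a bounded domain, the capacity is
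\[
\frac KN=(1+o(1))\,T\left(\frac{\Delta}{L}+\Big(\frac{\Gamma}{L}\Big)^{p}\right),
\]
provided $T\log(KL)=o(\min\{\Gamma,\Delta\})$ and $\Delta=o(K)$. The two terms correspond to forwarding inputs and to computing at the servers. They add because one symbol can do both jobs. Above capacity, for Gaussian coefficients, the least normalized squared error in the $p$-th mixed derivatives is asymptotically the fraction of users in excess. The same law gives the optimal population risk for complex Gaussian inputs, entire designs, and Gaussian multilinear targets without a linear part. For real Gaussian inputs, Gaussian-kernel targets, and estimates with bounded Sobolev norms, we obtain two-sided bounds on the population risk. If $T\ge\Delta$ and users receive $o(L/\log(KL))$ symbols on average, we determine this risk asymptotically on every topology: it is the energy of the interactions that no linked server holds in full.
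\end{abstract}

\section{Introduction}
The basic question of multi-user distributed computing is how many users a pool of servers can support, and at what accuracy, when each server computes little and reaches few users. For linear demands and linear schemes, this is a sparse matrix factorization problem, and sharp answers are known \cite{KE23,TDC,NPME}. Khalesi \cite{GMUDC} introduced the GMUDC model to treat nonlinear demands. In that model user $k$ wants a function $F_k(w)$ of the subfunction outputs $w\in\R^L$, assignments and links may overlap, and encoders and decoders may be nonlinear.

Nonlinear decoding changes the problem. A user can multiply symbols from different servers and so form terms that no server could evaluate. With $L$ suitable symbols it can recover $w$ and compute anything. Rank and eigenvalue arguments do not account for these abilities. Some regularity is also needed, because a measurable encoder can pack all its inputs into one real number. We follow the smooth-protocol model of Abelson \cite{Abelson} and Luo and Tsitsiklis \cite{LT}. We study the quenched and annealed problems of \cite{GMUDC}, and also the problem of choosing the best topology.

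\paragraph{Design law and significance}
Put $\gamma=\Gamma/L$. Our main result, Theorem~\ref{thm:cap}, identifies
\begin{equation}\label{eq:cap}
\mathsf C_p=\underbrace{T\Delta/L}_{\text{forwarding}}+\underbrace{T\gamma^p}_{\text{computing}}
\end{equation}
as the number of users per server that smooth designs can support for generic targets of fixed degree $p\ge2$. The result is asymptotic and assumes $T\log(KL)=o(\min\{\Gamma,\Delta\})$. Achievability also assumes $\Delta=o(K)$ or $L\le(1-\gamma^{p-1})NT$. The formula shows that computing at the servers matters only for degrees with $\gamma^p\gtrsim\Delta/L$. For higher degrees, forwarding raw values is asymptotically optimal.

\paragraph{Methods and novelties}
In the achievable scheme every symbol has a large linear part and a small polynomial part. Some users invert the linear part. The others cancel it and read their targets from what remains. The topology is built so that this cancellation is compatible with the computation budget. The construction combines superposition \cite{Cover}, the small parameter of approximate bilinear algorithms \cite{Bini}, and the local precoding used in gradient coding \cite{YeAbbe,Wan}.

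The converse starts from Hilbert's idea of counting Taylor coefficients of superpositions \cite{Hilbert,Vitushkin}. A plain count says nothing about approximation. We show that, in the regime above, almost all parameters enter the $p$-th derivative of the estimate \emph{linearly}. This derivative therefore lies in one of a small algebraic family of subspaces. Warren's theorem \cite{Warren} then shows that adapting the subspace to the targets gains nothing to leading order.

\paragraph{Meaning of tightness}
Our bounds match, including the leading constant, for exact recovery and for the error in the $p$-th derivatives. They also match for the population risk in the complex model. For the real population risk we assume bounded Sobolev norms, and the bounds match only in the regimes described in Remark~\ref{rem:real}. As in \cite{GMUDC}, links carry exact real numbers.

\paragraph{Comparison with previous work}
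Tessellated distributed computing \cite{TDC} attains $K/N=T\max\{\Gamma,\Delta\}/L$ for linear demands, under divisibility conditions. The closest result to ours is by Namboodiri, Peter, Malak and Elia \cite{NPME}. For real linear demands, linear schemes and one symbol per server, they obtain the optimum $(\Delta+\Gamma-1)/L$, again under divisibility conditions. Maheri, Namboodiri and Elia \cite{MNE} find the order $\gamma^{-p}$ for the number of workers when each $p$-wise task must be evaluated at a single worker. Polynomial demands have also been approached by tiling a coefficient tensor \cite{KTME}. We know of no earlier capacity formula for this model that allows nonlinear targets and nonlinear decoders.

\paragraph*{Main Contributions}
\begin{itemize}[leftmargin=1.3em]
\item \textbf{A converse for all smooth designs.} Theorem~\ref{thm:q} bounds the derivative error on every topology at finite size. When users receive few symbols, it identifies the optimum as an average of bipartite matching deficiencies.
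\item \textbf{The capacity and the loss above it.} Theorem~\ref{thm:cap} proves \eqref{eq:cap} under the assumptions above, using a topology that does not depend on the demands. If one term of \eqref{eq:cap} dominates, the exact-recovery converse extends to Lipschitz designs.
\item \textbf{Population risk for kernel targets.} Theorem~\ref{thm:ker} treats infinitely many degrees at once, for Sobolev-stable real designs and for entire complex designs.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:res} the results. Section~\ref{sec:comp} compares them with linear decoding and with \cite{GMUDC}. Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For $U\subseteq[L]$, put $w_U=\prod_{\ell\in U}w_\ell$ and $\partial_U=\prod_{\ell\in U}\partial/\partial w_\ell$. Norms of vectors and tensors are Euclidean. The letter $C$ denotes constants that depend only on $p$. Limits are taken as $L\to\infty$, with the other system parameters depending on $L$. A random $o(1)$ term tends to zero in probability over the targets.

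\section{System Model}\label{sec:model}
\subsection{Problem Formulation}
We take the vector $w\in\R^L$ of subfunction outputs as the input. A \emph{topology} $(\mathsf A,\mathsf L)$ gives server $n$ an assignment $\mathcal S_n\subseteq[L]$ with $|\mathcal S_n|\le\Gamma\le L$, and a link set $\mathcal T_n\subseteq[K]$ with $|\mathcal T_n|\le\Delta\le K$. Put $\gamma=\Gamma/L$ and $\delta=\Delta/K$.

Each server emits $T$ real symbols. We index all symbols by $i\in[NT]$ and let $n(i)$ be the server of symbol $i$. Symbol $i$ \emph{holds} $U$ if $U\subseteq\mathcal S_{n(i)}$, and it \emph{reaches} user $k$ if $k\in\mathcal T_{n(i)}$. Let $m_k$ be the number of symbols that reach $k$.

A \emph{design} $\mathcal D$ consists of encoders and decoders,
\[
z_i(w)=\phi_i\big((w_\ell)_{\ell\in\mathcal S_{n(i)}}\big),\qquad
\Fh_k(w)=\psi_k\big((z_i(w))_{i\text{ reaches }k}\big).
\]
We call it $C^p$, locally Lipschitz, polynomial or entire if all $\phi_i$ and $\psi_k$ are. A design may depend on the targets in any way, so the converses also apply to trained designs.

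\subsection{Risk Criteria}
A design \emph{recovers} the targets on a set if $\Fh_k=F_k$ there for all $k$. For approximate recovery we take $w\sim\mathcal N(0,I_L)$. Write $J_pF(w)=(\partial_UF_k(w))_{k\in[K],|U|=p}$. The \emph{population risk} and the \emph{order-$p$ risk} are
\[
\Rk=\frac1K\,\E_w\|\Fh(w)-F(w)\|^2,\qquad
\Rk_p=\frac1K\,\E_w\|J_p\Fh(w)-J_pF(w)\|^2 .
\]
For linear demands and linear designs, $\Rk_1$ is the Frobenius distortion of \cite{TDC}, up to normalization. The \emph{order-$p$ energy} of the estimates is
\[
\En_p=\frac1{K\,p!}\sum_k\E_w\|\nabla^p\Fh_k(w)\|^2\ \ge\ \frac1K\E_w\|J_p\Fh(w)\|^2 .
\]

\subsection{Optimization Problems}
\paragraph*{P1 (Quenched design)} Minimize the risk over designs on a given topology.
\paragraph*{P2 (Annealed design)} Average the value of P1 over independent uniform sets $\mathcal S_n,\mathcal T_n$ of sizes $\Gamma,\Delta$. We let the design see the realized topology, so our lower bounds also hold for designs that do not.
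\paragraph*{P3 (Topology design)} Minimize the risk over topologies and designs, or find the largest $K/N$ that permits exact recovery.

\section{Results}\label{sec:res}
\subsection{Setup and Assumptions}
Define the loads
\[
\alpha=\frac{NT\Delta}{KL},\qquad \beta_p=\frac{NT\gamma^p}{K},\qquad
\rho_p=\alpha+\beta_p=\frac{N\,\mathsf C_p}{K}.
\]
Call a pair $(k,U)$ \emph{covered} if some symbol that holds $U$ reaches $k$. Let $\nu(U)$ be the largest number of users that can be matched to distinct symbols which hold $U$ and reach them. With $M=K\binom Lp$, put
\[
\nu_p=\frac1M\sum_{|U|=p}\nu(U),\qquad
\mu_p=\frac1K\sum_k\min\Big\{1,\frac{m_k}L\Big\}^p .
\]
Let $u_p$ be the fraction of pairs $(k,U)$ with $|U|=p$ that are not covered. A server holds at most $\binom\Gamma p\le\gamma^p\binom Lp$ sets of size $p$, and $\sum_km_k\le NT\Delta$. Hence
\begin{equation}\label{eq:budget}
\nu_p\le N\min\{T,\Delta\}\gamma^p/K\le\beta_p,\qquad \mu_p\le\alpha .
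\end{equation}

\emph{Polynomial targets.} In the \emph{degree-$p$ ensemble}, each $F_k$ is a polynomial of degree at most $p$. The coefficients $g_{k,U}$ of $w_U$, $|U|=p$, are independent $\mathcal N(0,1/\binom Lp)$. All other coefficients are arbitrary.

\emph{Kernel targets.} In a \emph{kernel ensemble}, the $F_k$ are independent centered Gaussian processes with a common continuous covariance kernel. The kernel equals $1$ on the diagonal and is invariant under signed permutations of the coordinates. By this symmetry, the coefficients $g_{k,U}=\E_w[F_k(w)w_U]$ are independent Gaussians whose variance depends only on $p=|U|$. Write this variance as $a_p^{(L)}/\binom Lp$. We assume
\[
a_p^{(L)}\to a_p,\qquad \sum_{p\ge0}a_p=1,\qquad e_p\triangleq\sum_j\binom jpa_j<\infty .
\]
For the Gaussian kernel $\exp(-\tau\|u-v\|^2/2L)$, coordinatewise integration gives
\[
a_p^{(L)}=\binom Lp(\tau/L)^p(1+2\tau/L)^{-L/2-p},
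\]
so $a_p=e^{-\tau}\tau^p/p!$ and $e_p=\tau^p/p!$.

Fix any numbers $\Lambda_p>e_p$ that do not depend on $L$. A $C^\infty$ design is \emph{stable} if $\En_p\le\Lambda_p$ for all $p\ge1$. This constrains only the end-to-end maps $\Fh_k$. Encoders and decoders may have arbitrarily large derivatives.

We use two scaling assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $T\log(KL)=o(\min\{\Gamma,\Delta\})$.
\item Either $\Delta=o(K)$, or $L\le(1-\gamma^{p-1})NT$ for all large $L$.
\end{enumerate}

\subsection{Main Results}
The first theorem concerns P1 and uses neither assumption.

\begin{theorem}\label{thm:q}
Let $p\ge1$ and $L\ge2p$, and put
\[
\eta_p=\Big(\frac{\alpha}{\min\{\Delta,L^{p-1}\}}+\frac1L\Big)\log(KL).
\]
Fix a topology and draw the targets from the degree-$p$ ensemble. With probability $1-O(1/L)$,
\begin{equation}\label{eq:q}
1-\nu_p-\mu_p-C\sqrt{\eta_p}\ \le\ \inf_{\mathcal D\in C^p}\Rk_p\ \le\ 1-\nu_p+C\sqrt{\eta_p}.
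\end{equation}
The upper bound is attained with affine decoders. For $p\ge2$, the lower bound holds for all topologies simultaneously with probability $1-O(1/L)$.
\end{theorem}

The second theorem is the main result. It solves P3.

\begin{theorem}\label{thm:cap}
Fix $p\ge2$ and $\varepsilon\in(0,1)$, and assume (A1).
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item \textbf{Achievability.} Suppose (A2) holds and $\rho_p\ge1+\varepsilon$. For large $L$ there is a single topology on which every $K$-tuple of polynomials of degree at most $p$ can be recovered on any given bounded set by a $C^\infty$ design. On this topology, polynomial designs make both $\Rk$ and $\En_{p+1}$ arbitrarily small.
\item \textbf{Converse.} Suppose $\rho_p\le1-\varepsilon$. For large $L$ and Lebesgue-almost every such $K$-tuple, no $C^p$ design on any topology recovers the targets on a nonempty open set. Moreover, fix $\Lambda$ and take the degree-$p$ ensemble. With probability tending to one, every $C^{p+1}$ design on every topology with $\En_{p+1}\le\Lambda$ has $\Rk\ge c(p,\varepsilon,\Lambda)>0$.
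\item \textbf{Optimal risk.} Under (A2), for the degree-$p$ ensemble,
\[
\min_{(\mathsf A,\mathsf L)}\ \inf_{\mathcal D\in C^p}\Rk_p
=\Big(1-\frac{NT}{K}\Big(\frac\Delta L+\gamma^p\Big)\Big)_++o(1).
\]
\item \textbf{Lipschitz designs.} Suppose $(1-\alpha)_+^p\ge\beta_p+\varepsilon$. For large $L$ and almost every $K$-tuple, no locally Lipschitz design on any topology recovers the targets on a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (b) say that the capacity is $(1+o(1))\mathsf C_p$. When $\gamma$, $\delta$ and $L/K$ are fixed, (A2) holds for all $\rho_p\ge1$ as soon as $\delta+\gamma^pL/K+\gamma^{p-1}\le1$. Some such condition is necessary. If $\Delta=K$ and $\alpha<1$, then $\mu_p\le\alpha^p$, and \eqref{eq:q} gives the larger lower bound $1-\alpha^p-\beta_p-o(1)$.
\end{remark}

\begin{remark}
By part (d), Lipschitz designs have the same capacity whenever the ratio of the two terms in \eqref{eq:cap} tends to $0$ or $\infty$. Since $(1-\alpha)_+^p\ge1-p\alpha$, their capacity is at most $(p+o(1))\mathsf C_p$ in general.
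\end{remark}

The third theorem concerns the population risk.

\begin{theorem}\label{thm:ker}
In (a) and (b), the targets come from a kernel ensemble and the infima run over stable designs.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item \textbf{Best topology.} If (A1) holds and $\Delta=o(K)$, then
\[
\sum_{p\ge2}\big(\sqrt{a_p}-\sqrt{\Lambda_p\rho_p}\big)_+^2-o(1)
\le\min_{(\mathsf A,\mathsf L)}\inf_{\mathcal D}\Rk
\le\sum_{p\ge1}a_p(1-\rho_p)_++o(1).
\]
\item \textbf{Quenched and annealed risk.} If $(\alpha+1/L)\log(KL)\to0$, then along any sequence of topologies
\[
\sum_{p\ge1}a_pu_p-o(1)\le\inf_{\mathcal D}\Rk\le\sum_{p\ge1}a_p(1-\nu_p)+o(1).
\]
If also $T\ge\Delta$, the two sums coincide, and the value of P2 is
\begin{equation}\label{eq:ann}
\sum_{p\ge1}a_p\Big(1-\delta\tbinom\Gamma p\big/\tbinom Lp\Big)^N+o(1).
\end{equation}
The sums in this part stop at $p=L$.
\item \textbf{Complex data.} Let $w$ be standard complex Gaussian, and let $F_k=\sum_{|U|\ge2}g_{k,U}w_U$. Let the $g_{k,U}$ be independent circular Gaussians of variance $a_{|U|}/\binom L{|U|}$, where $\sum_{p\ge2}a_p=1$. If (A1) holds and $\Delta=o(K)$, then
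\[
\min_{(\mathsf A,\mathsf L)}\ \inf_{\mathcal D\ \mathrm{entire}}\Rk=\sum_{p\ge2}a_p(1-\rho_p)_++o(1).
\]
No stability condition is imposed here.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:real}
The real population risk is thus determined asymptotically in part (b) when $T\ge\Delta$. It is also determined in part (a) when $\rho_1\ge1$ and each other $\rho_p$ either is at least $1$ or tends to $0$. For other loads we prove only the stated bounds.
\end{remark}

\subsection{Proof Sketches}
By the chain rule, $J_p\Fh(w)$ is linear in the order-$p$ derivatives of the encoders and in the higher derivatives of the decoders. The former span at most $\nu_pM$ dimensions, and the latter about $\mu_pM$ at most. The remaining derivatives select the subspace, but there are few of them. A Gaussian vector has about a fraction $\nu_p+\mu_p$ of its energy, at most, in each such subspace. This holds uniformly over the family, and \eqref{eq:budget} gives the converse.

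For achievability, the servers send $z=Ew+s\,q(w)$ with $s$ small. Nearly all links go to about $\alpha K$ users, who receive $L$ symbols each and solve for $w$. The few remaining links carry a matrix $D$ with $DE=0$. The users behind those links compute $Dz/s=Dq(w)$. Each monomial of degree $p$ is available in about $NT\gamma^p$ symbols, so $q$ can serve about $\beta_pK$ further users.

\subsection{Worked Example}
Take the Gaussian kernel with $\tau=1$. Let $T=1$, $K=L$, $\Gamma=L^{0.9}$, $\Delta=L^{0.5}$ and $N=L^{1+x}$, rounded to integers. Then $\alpha\sim L^{x-1/2}$ and $\beta_p\sim L^{x-p/10}$. For $0.1<x<0.5$ with $10x\notin\mathbb Z$, Theorem~\ref{thm:ker}(a) shows that the optimal stable risk tends to $\sum_{p>10x}e^{-1}/p!$. On the four successive intervals this limit is approximately $0.264$, $0.080$, $0.019$ and $0.004$. For $x>0.5$ forwarding becomes feasible and the limit is zero.

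\section{Comparison}\label{sec:comp}
At $p=T=1$, formula \eqref{eq:cap} reads $(\Delta+\Gamma)/L$, which agrees with \cite{NPME} to leading order. The next proposition gives the order of the capacity without (A1) and (A2). It also shows that affine decoding can fall far short when $p\ge2$.

\begin{proposition}\label{prop}
Let $2\le p\le\Gamma$, $T\le\Gamma$ and $L\ge2p$. For almost every $K$-tuple of polynomials of degree at most $p$, consider recovery on a nonempty open set by $C^p$ designs.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item The least possible $N$ is within a factor $C$ of $K/(T\Delta/L+\min\{T,\Delta\}\gamma^p)$.
\item Affine decoders require $K/N\le T\big(\Delta/\binom Lp+\gamma^p\big)$.
\end{enumerate}
\end{proposition}

For example, take $p=2$, $T=1$ and $K=L$. If $\Gamma=\Delta=\sqrt L$, affine decoding needs $(1-o(1))L$ servers per user, while the optimum is $(1+o(1))\sqrt L$. If $\Gamma=L^{3/4}$ and $\Delta=\sqrt L$, the two terms of \eqref{eq:cap} are equal. Superposition then needs half as many servers as either mechanism alone.

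The scaling proposed in \cite{GMUDC} combines a term of order $1/(\gamma N\delta T)$ with a spectral tail and a coverage penalty $e^{-\gamma N\delta}$. That penalty corresponds to the $p=1$ term of \eqref{eq:ann}. Each higher degree has its own penalty, governed by $\gamma^pN\delta$. In the regime of Theorem~\ref{thm:ker}(b), additional shots do not remove these penalties.

The upper bound of \cite[Thm.~1]{GMUDC} also needs such a term. Its ridge decoder outputs a sum of functions of single assignments. With $L=2$, $\Gamma=1$ and the target $e^{-\|w\|^2/2}$, its risk is therefore at least the squared distance from the target to the additive functions. This is positive and independent of $T$. We use the model of \cite{GMUDC} but none of its bounds.

\section{Conclusion}\label{sec:conc}
Under (A1) and (A2), smooth designs support $T(\Delta/L+\gamma^p)$ users per server for generic targets of degree $p\ge2$. A superposition of forwarding and computing attains this value, and no topology or smooth nonlinear code improves it to leading order.

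\subsection*{Future Research Directions}
\begin{itemize}
\item \textbf{Noisy or finite-precision links.} Superposition needs a large dynamic range. We do not know how much of its gain survives under a power constraint.
\item \textbf{Dense links and rough designs.} The leading constant remains open when (A2) fails. It is also open for Lipschitz designs when the two terms of \eqref{eq:cap} are comparable.
\end{itemize}

\appendices
\section{Proofs of the Theorems and of Proposition~\ref{prop}}
We use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Any $s$ real polynomials of degree at most $h\ge1$ in $n$ variables realize at most $(8ehs)^n$ sign patterns in $\{-,0,+\}^s$ \cite{Warren,Alon}.
\item Let $\xi\sim\mathcal N(0,I_M)$ and $0\preceq Q\preceq I$. In each direction, $\xi^\top Q\xi$ deviates from $\operatorname{tr}Q$ by more than $2\sqrt{My}+2y$ with probability at most $e^{-y}$ \cite{LM}.
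\item A matrix with prescribed support has rank at most the matching number of that support, with equality for generic entries \cite{Edmonds}.
\item Let $f$ have square-integrable derivatives up to order $p$ under the Gaussian law, and let $f_j$ be its Hermite component of degree $j$. Then $\E[fw_U]=\E[\partial_Uf]$ for $|U|=p$, and $\E\|\nabla^pf\|^2/p!=\sum_j\binom jp\E f_j^2$.
\end{enumerate}

The following three lemmas are proved in Appendices~\ref{app:jet}--\ref{app:sup}. Throughout, $M=K\binom Lp$.

\begin{lemma}\label{lem:jet}
Fix a topology, $p\ge1$ and $L\ge2p$. There is a matrix $W(\theta)$ with the following properties. Its rows are indexed by the $M$ pairs $(k,U)$, and its entries are polynomials of degree at most $p$ in $\theta\in\R^d$.
\begin{enumerate}[label=(\roman*)]
\item For every $C^p$ design and every $w$, $J_p\Fh(w)\in\Range W(\theta)$ for some $\theta$.
\item $d\le C\alpha M/\min\{\Delta,L^{p-1}\}$.
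\item $\rank W(\theta)\le\nu_pM+r_0$ for all $\theta$, where $r_0\le M\min\{\mu_p+C/L,\ C\mu_p\}$.
\item If the covered rows are set to zero, the rank is at most $r_0$.
\end{enumerate}
The same holds over $\mathbb C$ for entire designs.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $W(\theta)$ have $M\ge2$ rows and entries that are polynomials of degree at most $p$ in $\theta\in\R^d$. Suppose its rank is always at most $r$, and let $P_\theta$ be the orthogonal projector onto its range. Let $\xi\sim\mathcal N(0,I_M)$, $x>0$ and $y=x+(d+1)\log(48epM^5)$. With probability at least $1-e^{-x}$,
\[
\sup_\theta\|P_\theta\xi\|^2\le r+2\sqrt{My}+2y+\|\xi\|^2/M .
\]
\end{lemma}

For a polynomial map $F=\sum_ac_aw^a$ with $c_a\in\R^K$, and projectors $\Pi_U$ on $\R^K$, write
\[
F^\Pi=c_0+\sum_{a\ne0}(\Pi_{\supp a}\,c_a)\,w^a .
\]

\begin{lemma}\label{lem:sup}
Assume (A1), and fix an integer $P$ and $\varepsilon\in(0,1/20]$. Suppose (A2) holds for all $p$ in a nonempty set $\mathcal P\subseteq[P]$. For large $L$ there are a topology and orthogonal projectors $\Pi_U$, $1\le|U|\le P$, such that
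\begin{equation}\label{eq:corank}
K-\rank\Pi_U\le K(1-\rho_p+15\varepsilon)_+\qquad\text{whenever } |U|\le p\in\mathcal P .
\end{equation}
On this topology, every $F$ of degree at most $P$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item On any given bounded set, some $C^\infty$ design has $\Fh=F^\Pi$.
\item There are polynomial designs with $\deg\Fh\le P^2$ and $\Fh\to F^\Pi$ coefficientwise. This also holds for complex coefficients.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:q}}
The vector $\xi=\binom Lp^{1/2}g$ is standard Gaussian in $\R^M$, and $J_pF\equiv g$.

\subsubsection{Achievability}
Choose a generic $D\in\R^{K\times NT}$ with $D_{k,i}=0$ unless $i$ reaches $k$. Let $D_U$ consist of the columns of the symbols that hold $U$. By (F3), $\rank D_U=\nu(U)$ for all $U$. Let $\Pi_U$ project orthogonally onto $\Range D_U$.

For each monomial $w^a$ with support $U\neq\emptyset$, choose $q_a\in\R^{NT}$, supported on the symbols that hold $U$, with $Dq_a=\Pi_Uc_a$. The encoders $z=\sum_aq_aw^a$ and the decoders $c_0+Dz$ are admissible and give $\Fh=F^\Pi$. Then $M\Rk_p$ is chi-squared with $(1-\nu_p)M$ degrees of freedom. Fact (F2) with $y=\log L$ gives the upper bound.

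\subsubsection{Converse}
The lower bound is trivial if $\eta_p>1$. Otherwise apply Lemma~\ref{lem:proj} to the matrix of Lemma~\ref{lem:jet}, with $x=\log L$. Since $M\ge L$, we have $y\le C\eta_pM$. Together with (F2), this gives, with probability $1-O(1/L)$,
\begin{equation}\label{eq:event}
\big|\|\xi\|^2-M\big|\le C\sqrt{\eta_p}\,M,\qquad
\sup_\theta\|P_\theta\xi\|^2\le(\nu_p+\mu_p+C\sqrt{\eta_p})M .
\end{equation}
For every design and every $w$, Lemma~\ref{lem:jet}(i) now yields
\begin{equation}\label{eq:point}
\frac1K\|g-J_p\Fh(w)\|^2\ge\frac{\|\xi\|^2-\sup_\theta\|P_\theta\xi\|^2}{M}\ge1-\nu_p-\mu_p-C\sqrt{\eta_p}.
\end{equation}
Averaging over $w$ proves \eqref{eq:q}.

There are at most $(L+1)^{N\Gamma}(K+1)^{N\Delta}$ topologies. For $p\ge2$ the logarithm of this number is at most $2NT(L^{p-1}+\Delta)\log(KL)\le C\eta_pM$. Add it to $x$ and take a union bound. Then \eqref{eq:event} and \eqref{eq:point} hold for all topologies at once.\hfill\qed

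\subsection{Proof of Theorem~\ref{thm:cap}}
\emph{Part (a).} Apply Lemma~\ref{lem:sup} with $P=p$, $\mathcal P=\{p\}$, and $\varepsilon/20$ in place of $\varepsilon$. Every $\Pi_U$ is the identity, so $F^\Pi=F$. Both claims follow, since $\nabla^{p+1}F=0$.

\emph{Part (c).} The lower bound is trivial if $\alpha\ge1$. If $\alpha<1$, then (A1) gives $\eta_p\to0$. Theorem~\ref{thm:q} and \eqref{eq:budget} then give the lower bound, without using (A2).

For the upper bound use Lemma~\ref{lem:sup}(ii). The order-$p$ risk of $F^\Pi$ is $M^{-1}$ times a chi-squared variable with at most $M(1-\rho_p+15\varepsilon)_+$ degrees of freedom. Apply (F2), and then let $\varepsilon\downarrow0$.

\emph{Part (b).} Recovery on an open set implies $g\in\bigcup_\theta\Range W(\theta)$. Put $r=\nu_pM+r_0$. Each range is spanned by at most $r$ columns. The union is therefore covered by finitely many polynomial images of spaces of dimension at most $d+r$. It is a null set unless
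\begin{equation}\label{eq:count}
M\le\nu_pM+r_0+d .
\end{equation}
The right side is at most $(\rho_p+o(1))M$, uniformly over the finitely many topologies. This proves the first claim.

For the second claim, the lower bound in (c) shows that, with probability tending to one, all designs have $\Rk_p\ge\varepsilon/2$. Let $x_j$ be $1/K$ times the squared $L^2$ norm of the degree-$j$ Hermite component of $\Fh-F$. By (F4),
\[
\Rk=\sum_jx_j,\qquad \Rk_p\le\sum_j\binom jpx_j,\qquad \sum_j\binom j{p+1}x_j=\En_{p+1}\le\Lambda .
\]
For $j>p$ we have $\binom jp=\frac{p+1}{j-p}\binom j{p+1}$. Splitting the middle sum at any integer $j_0>p$ gives
\[
\frac\varepsilon2\le\binom{j_0}p\Rk+\frac{(p+1)\Lambda}{j_0-p}.
\]
Choose $j_0$ so that the last term is at most $\varepsilon/4$.

\emph{Part (d).} Suppose a locally Lipschitz design recovers $F$ on an open set $\Omega$. For $w^0,t\in\R^L$ and $V\subseteq[L]$, let $w^V$ be obtained from $w^0$ by adding $t_\ell$ to each coordinate $\ell\in V$. By Rademacher's theorem we can choose $w^0$ and $t$, with all $t_\ell\ne0$, so that every $w^V$ lies in $\Omega$ and all encoders are differentiable there.

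Consider a direction annihilated at $w^V$ by the gradients of all symbols that reach $k$. A step of length $s$ in that direction changes these symbols by $o(s)$. Since $\psi_k$ is locally Lipschitz, it changes $F_k$ by $o(s)$. Hence there are numbers $D^V_{k,i}$ with
\[
\nabla F_k(w^V)=\sum_{i\text{ reaches }k}D^V_{k,i}\nabla z_i(w^V).
\]
Let $|V|=p-1$ and $\ell<\min V$. The polynomial $\partial_\ell F_k$ has degree at most $p-1$. Taking its mixed difference along $V$ gives
\begin{equation}\label{eq:diff}
g_{k,V\cup\{\ell\}}=\prod_{v\in V}t_v^{-1}\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}\sum_iD^{V'}_{k,i}\,\partial_\ell z_i(w^{V'}).
\end{equation}

Keep these equations only for the pairs $(k,V)$ with $\min V-1>m_k$. Each such pair gives $\min V-1$ coefficients, and all these coefficients are distinct. It uses $m_k$ unknowns $D_{k,i}^V$. The coefficients outnumber these unknowns by
\[
\sum_k\sum_V(\min V-1-m_k)_+=\sum_k\binom{(L-m_k)_+}{p}\ge\big((1-\alpha)_+^p-C/L\big)M,
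\]
where the last step uses Jensen's inequality.

We count the other unknowns. The number $\partial_\ell z_i(w^{V'})$ vanishes unless $\ell\in\mathcal S_{n(i)}$. Otherwise it is determined by $i$ and the set $\{\ell\}\cup(V'\cap\mathcal S_{n(i)})$, whose least element is $\ell$. Including the $t_v^{-1}$ and the $D^{V'}_{k,i}$ with $|V'|\le p-2$, the total is at most
\[
NT\sum_{j=1}^p\binom\Gamma j+L+NT\Delta\sum_{j=0}^{p-2}\binom Lj\le(\beta_p+o(1))M .
\]
Here we used $\alpha<1$ and $\Delta\to\infty$. For large $L$, \eqref{eq:diff} therefore places the retained coefficients in a polynomial image of a space of smaller dimension. This is a null set for each topology.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:ker}}
Let $g^{(p)}=(g_{k,U})_{k,|U|=p}$. For fixed $p\geq1$, (F2) gives $\|g^{(p)}\|^2/K=a_p+o(1)$. In every sum in the theorem, the terms with $p>P$ contribute at most $\sum_{p>P}a_p$. We may therefore treat finitely many degrees $p\le P$ and then let $P\to\infty$.

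\subsubsection{Lower bounds in (a) and (b)}
Put $\hat g_{k,U}=\E[\Fh_kw_U]$. By (F4), $\hat g^{(p)}=\E J_p\Fh$. Bessel's inequality and stability give
\begin{equation}\label{eq:bessel}
\Rk\ge\frac1K\sum_{p=1}^P\|g^{(p)}-\hat g^{(p)}\|^2,\qquad \E\|J_p\Fh\|\le\sqrt{K\Lambda_p}.
\end{equation}
Degrees with $a_p=0$ can be ignored.

In (a) we may assume $\alpha<1$, because $\Lambda_p>a_p$ makes the bound trivial otherwise. Let $p\ge2$. Lemma~\ref{lem:jet}(i), \eqref{eq:budget} and \eqref{eq:event} give, for all topologies and all stable designs,
\[
\langle g^{(p)},\hat g^{(p)}\rangle\le\sup_\theta\|P_\theta g^{(p)}\|\ \E\|J_p\Fh\|\le K\big(\sqrt{a_p\rho_p\Lambda_p}+o(1)\big).
\]
The claim follows from \eqref{eq:bessel} and the inequality $\|g-\hat g\|\ge\|g\|-\langle g,\hat g\rangle/\|g\|$.

In (b) we have $\mu_p,\eta_p\to0$ for every $p\ge1$. Let $g'$ be $g^{(p)}$ with its covered entries set to zero. Then $\|g'\|^2/K=a_pu_p+o(1)$. Apply Lemma~\ref{lem:proj} to the matrix of Lemma~\ref{lem:jet}(iv), whose rank is $o(M)$. As above, we get $\langle g',\hat g^{(p)}\rangle\le o(1)K$, uniformly over stable designs. Restricting to the uncovered entries gives
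\[
\|g^{(p)}-\hat g^{(p)}\|^2\ge\|g'\|^2-2\langle g',\hat g^{(p)}\rangle\ge K(a_pu_p-o(1)).
\]

\subsubsection{Upper bounds in (a) and (b)}
Let $H_k=\sum_{|U|\le P}g_{k,U}w_U$. The expected squared $L^2$ norm of $F_k-H_k$ tends to $\sum_{p>P}a_p$. By Markov's inequality, its average over users is small in probability once $P$ is large.

For (a), approximate $H^\Pi$ by Lemma~\ref{lem:sup}(ii) with $\mathcal P=[P]$. For (b), realize $H^\Pi$ as in the proof of Theorem~\ref{thm:q}. In both cases the projectors do not depend on the targets, and $F-H$ is orthogonal to $H-H^\Pi$. By (F2), degree $p$ contributes at most $a_p(1-\rho_p+15\varepsilon)_++o(1)$ in (a), and $a_p(1-\nu_p)+o(1)$ in (b). Let $\varepsilon\downarrow0$.

These designs are stable with probability tending to one. Projectors are contractions, so the order-$p$ energy of $H^\Pi$ is at most $e_p+o(1)$, and $e_p<\Lambda_p$. Only the finitely many orders $p\le P^2$ need to be checked.

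\subsubsection{The annealed value}
If $T\ge\Delta$, every covered user can be given its own symbol, so $1-\nu_p=u_p$. The value of P1 lies between $0$ and $K^{-1}\E_w\|F\|^2$, and the latter has second moment at most $3$. The convergence in (b) thus holds in $L^1$. It holds along every sequence of topologies, so it is uniform in the topology. Finally, each random server covers a given pair independently with probability $\delta\binom\Gamma p/\binom Lp$. This gives \eqref{eq:ann}.

\subsubsection{Part (c)}
Monomials are orthogonal under the complex Gaussian law, and each $w_U$ has norm one. For a square-integrable entire function, the Taylor series is its orthogonal expansion. Hence
\[
\Rk\ge\frac1K\sum_{p=2}^P\|g^{(p)}-J_p\Fh(0)\|^2 .
\]
Identify $\mathbb C$ with $\R^2$. This doubles $M$, $d$ and the rank, so the proof of \eqref{eq:point} applies at $w=0$. It bounds the $p$-th term below by $a_p(1-\rho_p)_+-o(1)$, for all topologies. The upper bound follows from Lemma~\ref{lem:sup}(ii) exactly as in (a).\hfill\qed

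\subsection{Proof of Proposition~\ref{prop}}
Inequality \eqref{eq:count} uses no asymptotic assumption. With \eqref{eq:budget} and Lemma~\ref{lem:jet}, it gives $1\le N\min\{T,\Delta\}\gamma^p/K+C\alpha$. This is the lower bound in (a).

For the upper bound, plain forwarding uses $\lceil K/\Delta\rceil\lceil L/T\rceil$ servers. Alternatively, split $[L]$ into at most $4p/\gamma$ blocks of size at most $\lfloor\Gamma/p\rfloor$, in the spirit of \cite{MNE}. For each group of $\min\{T,\Delta\}$ users, use one server for each union of $p$ blocks. Assign every monomial to one such server that holds its variables, and send each user its partial sum. This takes at most $CK\gamma^{-p}/\min\{T,\Delta\}$ servers. The better of the two schemes proves (a).

In (b), $g_{k,U}=\sum_iD_{k,i}\partial_Uz_i(w)$ at any point of the open set, where $D$ is the decoding matrix. The right side involves at most $NT(\Delta+\binom\Gamma p)$ parameters. For almost every target this number must be at least $M$.\hfill\qed

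\section{Proof of Lemma~\ref{lem:jet}}\label{app:jet}
The chain rule gives
\begin{equation}\label{eq:faa}
\partial_U\Fh_k=\sum_i(\partial_i\psi_k)\,\partial_Uz_i
+\sum_{j=2}^p\ \sum_{\{V_1,\dots,V_j\}}\ \sum_{i_1,\dots,i_j}(\partial_{i_1}\cdots\partial_{i_j}\psi_k)\prod_{a=1}^j\partial_{V_a}z_{i_a}.
\end{equation}
Here $\{V_1,\dots,V_j\}$ runs over the partitions of $U$ into $j$ nonempty parts, and the indices run over the symbols that reach $k$. The derivative $\partial_Vz_i$ vanishes unless $i$ holds $V$.

Let $\theta$ list the first derivatives $\partial_i\psi_k$, together with the derivatives $\partial_Vz_i$ for which $1\le|V|<p$ and $i$ holds $V$. Then
\[
d\le NT\Delta+(p-1)NTL^{p-1}=\alpha KL+(p-1)\alpha KL^p/\Delta .
\]
Since $KL^p\le CM$, this proves (ii).

Given $\theta$, the right side of \eqref{eq:faa} is linear in two families: the derivatives $\partial_Uz_i$ with $|U|=p$ and $i$ holding $U$, and the decoder derivatives of orders $2$ to $p$. Let $W(\theta)$ be the matrix of this linear map. This proves (i).

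The columns of the first family form one block for each $U$. In that block, entry $(k,i)$ can be nonzero only if $i$ holds $U$ and reaches $k$. By (F3) its rank is at most $\nu(U)$. These columns also vanish on all uncovered rows.

The columns of the second family that belong to user $k$ are supported on that user's rows. Their total rank is therefore at most
\[
r_0=\sum_k\min\Big\{\binom Lp,\ \binom{m_k+p}p-1\Big\}.
\]
For $1\le m\le L$, the ratio $\binom{m+p}p/\binom Lp$ is at most $\big((m+p)/(L-p)\big)^p$. This is at most $(m/L)^p+C/L$, and also at most $C(m/L)^p$. Users with $m_k=0$ contribute nothing. This proves (iii) and (iv). The argument is unchanged over $\mathbb C$.\hfill\qed

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
For $\lambda\ne0$ put
\[
Q(\theta,\lambda)=I-\lambda^2\big(W(\theta)W(\theta)^\top+\lambda^2I\big)^{-1}.
\]
Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le r$, and $Q\to P_\theta$ as $\lambda\to0$. By Cramer's rule, each entry of $Q$ is a ratio of polynomials of degree at most $2pM$ in $(\theta,\lambda)$, with a positive denominator.

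Compare each entry with all the numbers $j/M^2$, $|j|\le M^2$. The outcomes are the signs of at most $3M^4$ polynomials of degree at most $2pM$. By (F1) there are at most $(48epM^5)^{d+1}$ patterns. Two matrices with the same pattern differ by at most $M^{-2}$ in each entry, and hence by at most $1/M$ in operator norm.

Choose one matrix for each pattern. By (F2) and a union bound, with probability at least $1-e^{-x}$, all chosen matrices satisfy $\xi^\top Q\xi\le r+2\sqrt{My}+2y$. Every other $Q(\theta,\lambda)$ satisfies the same bound with $\|\xi\|^2/M$ added. Let $\lambda\to0$.\hfill\qed

\section{Proof of Lemma~\ref{lem:sup}}\label{app:sup}
Number the servers $0,\dots,N-1$ and put $b=\lfloor\varepsilon^2\Delta\rfloor$. By (A1), $b/(T\log(KL))\to\infty$. We choose $K_f$ \emph{forwarding users} and $K_c$ \emph{computing users}. Each server will have at most $\Delta-b$ links to the former and at most $b$ links to the latter.

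\emph{Step 1: forwarding users.} If $\alpha<\varepsilon$, put $h=K_f=0$. Otherwise put
\[
h=\lceil L/T\rceil,\qquad K_f=\min\{K,\lfloor(\Delta-b)N/h\rfloor\}.
\]
Then $h\le N$. Indeed, the first alternative of (A2) gives $h/N\le2\delta/\varepsilon\to0$, and the second gives $L\le NT$.

Split $[L]$ into blocks $I_0,\dots,I_{h-1}$ of size at most $T$. Assign to server $n$ the blocks $I_{n\bmod h}$ and $I_{(n+N)\bmod h}$. Link forwarding user $k\in[K_f]$ to its \emph{window}, the servers $(k-1)h,\dots,kh-1$ modulo $N$. Each server lies in at most $\lceil K_fh/N\rceil\le\Delta-b$ windows.

A window consists of the residues modulo $N$ of $h$ consecutive integers in $[0,2N)$. Its servers can therefore be matched with the $h$ blocks. So it contains distinct symbols $i_k(1),\dots,i_k(L)$ such that $i_k(\ell)$ holds $\{\ell\}$.

Put $x=1-K_f/K$. If $\alpha\ge\varepsilon$, then $h=(1+o(1))L/T$ gives $K_f/K\ge\min\{1,(1-\varepsilon)\alpha-\varepsilon\}$ for large $L$. In all cases,
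\begin{equation}\label{eq:x}
x\le(1-\alpha+3\varepsilon)_+ .
\end{equation}

\emph{Step 2: computing users.} Put $\beta_*=(N-h)T\gamma/K$. The first alternative of (A2) gives $\beta_*=(1-o(1))\beta_1$, and the second gives $\beta_*\ge\beta_p-T/K$. Thus, for large $L$,
\begin{equation}\label{eq:bstar}
\beta_*\ge\min\{\beta_p,2\}-\varepsilon\qquad(p\in\mathcal P).
\end{equation}
If $\beta_*<\varepsilon$, put $K_c=0$. Otherwise put $K_c=\min\{K-K_f,\lfloor(1-5\varepsilon)\beta_*K\rfloor\}$. If $K_c=0$, let $D$ be the empty matrix and go to Step 3.

Split the computing users into $G=\lceil K_c/b\rceil$ groups of size at most $b$. Link group $j$ to \emph{class} $j$, the servers $n\equiv j\pmod G$. Since $b\le\varepsilon\beta_*K$,
\begin{equation}\label{eq:G}
Gb\le(1-4\varepsilon)\beta_*K,\qquad\text{and so}\qquad (N-h)/G\ge b/T\to\infty .
\end{equation}
Each class has at least $N/G-1$ servers, and at least $(N-h)/G-2$ of them lie outside any given window.

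Now assign to each server, in addition, an independent uniform subset of $[L]$ of size $\Gamma-2T$. The computation budget is respected. This random subset contains a given $U$, $|U|\le P$, with probability $(1-o(1))\gamma^{|U|}$. For a binomial variable $Y$, Chernoff's bound $\Pr\{Y\le\E Y-t\}\le e^{-t^2/(2\E Y)}$ gives
\[
\Pr\{Y\le(1-\varepsilon)\E Y-\varepsilon b/T\}\le\exp(-2\varepsilon^2b/T).
\]
Take a union bound over at most $2PK^2L^P$ events. For large $L$, some realization has both of the following properties.
\begin{itemize}
\item For $1\le|U|\le P$, each class has at least $(1-2\varepsilon)\beta_{|U|}K/G-\varepsilon b$ symbols that hold $U$.
\item For each $\ell$ and each window, each class has at least $(1-2\varepsilon)\beta_*K/G-\varepsilon b$ symbols outside the window that hold $\{\ell\}$. By \eqref{eq:G}, this number is at least $b$.
\end{itemize}

Let $D\in\R^{K_c\times NT}$ be block diagonal. Its $j$-th block has the users of group $j$ as rows and the symbols of class $j$ as columns, and is a Vandermonde matrix with distinct nodes. Any set of columns of a block then has the largest rank that its shape allows.

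\emph{Step 3: the projectors.} Let $D_U$ consist of the columns of the symbols that hold $U$. Let $\Pi_U$ be the identity on forwarding users, the orthogonal projector onto $\Range D_U$ on computing users, and zero on the remaining users.

Put $y=K_c/K$ and $\sigma=\min\{\beta_{|U|},\beta_*,2\}$. The first property gives
\[
K_c-\rank D_U\le\big((1+\varepsilon)Gb-(1-2\varepsilon)\sigma K\big)_+\le K(y-\sigma+7\varepsilon)_+ .
\]
The final bound is trivial when $K_c=0$. By the choice of $K_c$, either $y=x$ or $y\ge\sigma-11\varepsilon$. In both cases,
\[
1-\frac{\rank\Pi_U}K\le x-y+(y-\sigma+7\varepsilon)_+\le(x-\sigma+11\varepsilon)_+ .
\]
If $x=0$, the left side is zero. Otherwise \eqref{eq:x} gives $x\le1-\alpha+3\varepsilon$. For $|U|\le p\in\mathcal P$, \eqref{eq:bstar} gives $\sigma\ge\min\{\beta_p,2\}-\varepsilon$. These bounds prove \eqref{eq:corank}.

\emph{Step 4: the linear layer.} Let $\mathcal V$ be the vector space of matrices $E\in\R^{NT\times L}$ such that $DE=0$, and $E_{i,\ell}=0$ unless $i$ holds $\{\ell\}$. For a forwarding user $k$, let $E_k$ be the square submatrix with rows $i_k(1),\dots,i_k(L)$. We claim that $\det E_k$ is not identically zero on $\mathcal V$.

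Fix $\ell$. By the second property, the columns of $D$ for the symbols outside the window of $k$ that hold $\{\ell\}$ span $\R^{K_c}$. So there is a vector $v_\ell$, supported on those symbols, such that $-Dv_\ell$ equals column $i_k(\ell)$ of $D$. Take as column $\ell$ of $E$ the sum of $v_\ell$ and the unit vector at $i_k(\ell)$. Then $E\in\mathcal V$ and $E_k=I$, which proves the claim.

A finite product of nonzero polynomials is nonzero. Hence one $E\in\mathcal V$ makes all the $E_k$ invertible.

\emph{Step 5: superposition.} Given $F=\sum_ac_aw^a$, choose for each $a\ne0$ a vector $q_a$, supported on the symbols that hold $\supp a$, such that $Dq_a$ agrees with $\Pi_{\supp a}c_a$ on the computing users. Put $q(w)=\sum_{a\neq0}q_aw^a$. For $s>0$ the servers send
\[
z(w)=Ew+s\,q(w).
\]
Each symbol depends only on its server's assignment.

Computing user $k$ outputs $(c_0)_k+s^{-1}(Dz)_k$. This uses only symbols that reach it, and it equals $F_k^\Pi(w)$ because $DE=0$. Users of neither type output $(c_0)_k$.

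Forwarding user $k$ applies $E_k^{-1}$ to its $L$ selected symbols. It obtains $w+s\,\tilde q_k(w)$, where $\tilde q_k$ is a polynomial map of degree at most $P$ that does not depend on $s$. Applying $F_k$ gives a polynomial of degree at most $P^2$ that tends coefficientwise to $F_k$ as $s\to0$. This proves (ii), for real or complex coefficients.

For (i), let $\chi$ be smooth, compactly supported, and equal to $1$ on the given bounded set. For small $s$, the map $s\chi\tilde q_k$ has Lipschitz constant below $1$. Thus $\Psi_k(w)=w+s\chi(w)\tilde q_k(w)$ is a $C^\infty$ diffeomorphism of $\R^L$. The user applies $F_k\circ\Psi_k^{-1}$ to $w+s\tilde q_k(w)$ and obtains exactly $F_k(w)$ on that set.\hfill\qed

\end{document}
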